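# Asymptotically Sharp Constants for Minimax-Conscious Posterior Contraction on $[0,1]^d$ under Wasserstein Distance, away from $d=2p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the minimax-conscious posterior contraction rates of Jacobs, Patel, Bhattacharya and Pati under $W_p$ can be improved when $d\ne2p$. For $d<2p$ the best rate has order $(\log n/n)^{1/2p}$, and the best constant over all priors is $(1+o(1))\sqrt d/2$ as $p\to\infty$. In this regime we compute exactly the constants of their posterior and of the best Dirichlet histogram, which lose factors tending to $2$ and $\sqrt2$. For $d>2p$ the best rate has order $n^{-1/d}$, and the best constant is $(1+o(1))\sqrt{d/(2\pi e)}$ as $(d-2p)/\log d\to\infty$. Both limits are attained by histogram priors, depending on $n,d,p$, that move uncertain mass to the centers of nested sphere coverings.

## 1 Introduction

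For $1\le p<\infty$, the Wasserstein distance between two measures of equal mass on $\Omega=[0,1]^d$ is
$$W_p(Q,Q')=\Big(\inf_\gamma\int\|x-y\|_2^p\,d\gamma(x,y)\Big)^{1/p},$$
where $\gamma$ ranges over their couplings. We consider estimation of an arbitrary distribution $P_0$ on $\Omega$ from $n$ i.i.d. observations.

For $d\neq2p$ the minimax expected risk has order $n^{-1/\max(d,2p)}$, and the empirical measure attains it (Fournier & Guillin, 2015; Singh & Póczos, 2018; Weed & Bach, 2019). Much less is known about constants. Fournier (2023) gives explicit ones for the empirical measure on a Euclidean ball. For fixed $p$, his upper and lower bounds on $W_p$ differ by a factor tending to $8$ as $d\to\infty$. Such factors matter, because halving the error takes about $2^{\max(d,2p)}$ times as much data.

On the Bayesian side, Wasserstein posterior contraction rates (PCRs) appear in Chae et al. (2021), Camerlenghi et al. (2022) and Passeggeri et al. (2026). Jacobs et al. introduced the *minimax-conscious* PCR, which must hold uniformly in $P_0$ with summable failure probabilities. For a histogram with a Dirichlet prior they proved the rate $n^{-1/\max(d,2p)}\log^{\gamma/p}n$ for every $\gamma>1$ when $d\ne2p$. This leaves open which logarithms their notion forces, and whether another prior does better.

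### 1.1 Contributions

Our main result, Theorem 1, gives lower bounds for all procedures and constructs priors that match them asymptotically. Theorem 2 solves the problem exactly among Dirichlet histograms for $d<2p$. The constants are as follows.

| | $d<2p$: constant of $(\log n/n)^{1/2p}$ | $d>2p$: constant of $n^{-1/d}$ |
|---|---|---|
| Prior of Jacobs et al. | $2^{-1/2p}\sqrt d$ | at least $(1-o(1))\sqrt{d/3}$ |
| Best Dirichlet histogram | $(2-2^{1-p})^{1/2p}\sqrt{d/2}$ | not treated |
| Best prior, and best procedure | $(1+o(1))\sqrt d/2$ | $(1+o(1))\sqrt{d/(2\pi e)}$ |

For $d<2p$ the $o(1)$ is as $p\to\infty$, uniformly in $d$. For $d>2p$ it is as $(d-2p)/\log d\to\infty$, so $p$ may be almost $d/2$.

The usual multiresolution argument charges misplaced mass the *diameter* of a cell. Our posterior deliberately underweights each subcell and puts the difference at the center of the parent cell. Misplaced mass then travels only the *radius*, which saves a factor $2^p$ in transport cost at every scale.

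Several ingredients are borrowed. The orders of our upper bounds are known for the empirical measure (Fournier & Guillin, 2015). The lower bounds refine the two-point argument of Singh & Póczos (2018) and the volume argument of Dudley (1969), and $\sqrt{d/(2\pi e)}$ is the quantization constant of Zador (1982). Our prior is a tree prior in the sense of Lavine (1992). It uses truncated Dirichlet laws with negative parameters (Tu, 2016) to soft-threshold counts so that they fall below the truth, as in Donoho (1995). Minimax priors of weight about $\sqrt n$ go back to Hodges & Lehmann (1950).

Section 2 defines the models and Section 3 the contraction constant. Section 4 deduces the main theorem from three lemmas. Section 5 treats Dirichlet priors, Section 6 proves the lemmas, and Section 7 concludes.

## 2 Bayesian Histograms

### 2.1 General Notations

We write $P_n$ for the empirical measure, $N_A$ for the number of observations in $A$, and $Q^A$ for $Q(\cdot\mid A)$. A posterior draw is denoted $P$, and $\mathbb P$ is the joint law of the sample and $P$. The volume $\omega_d$ of the unit ball satisfies $\omega_d^{-1/d}\ge\sqrt{d/(2\pi e)}$, with ratio tending to $1$ as $d\to\infty$.

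The letter $C$ denotes absolute constants. In the proofs, $O(\cdot)$ and $o(\cdot)$ refer to growing sample size with $d,p$ fixed, and are uniform in $P_0$.

### 2.2 Dirichlet Histogram Model Definition

Divide $\Omega$ into $b^d$ congruent cubic *bins*, of diameter $h=\sqrt d/b$. A histogram is a mixture of the uniform laws on the bins. A *Bayesian histogram* consists, for each $n$, of a choice of $b=b_n$ and a prior on positive weights. Bayes' formula then defines its posterior for every sample.

We call it a *Dirichlet histogram* if the prior is Dirichlet, and write $\bar\alpha$ for the sum of its parameters. The *standard histograms* are those of Jacobs et al.: Dirichlet histograms with $b_n=2^{\lceil\log_2k_n\rceil}$ and $\bar\alpha=O(nk_n^{-p})$, where $k_n=n^{1/\max(d,2p)}$.

### 2.3 Hedged Histogram Model Definition

A *hub tree* of depth $K$ with radii $r_0,\dots,r_K$ is a complete binary tree whose nodes are unions of bins, with two properties.

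- Each node $A$ of depth $k$ contains a distinguished bin $H_A$, its *hub*, and $\|x-y\|_2\le r_k$ for $x\in A$, $y\in H_A$.
- If $k<K$, then $A$ is the disjoint union of $H_A$ and its children $A_1,A_2$.

Fix $\lambda\ge1$, $0<\varepsilon<1/4$, and $u>0$ with $2^{K/2}u\le1/24$. At an internal node $A$ of depth $k$, put
$$v=2^{k/2}u,\qquad \tau=12v,\qquad t=8\lambda/v. \tag{1}$$
Let $q_0,q_1,q_2$ be the conditional probabilities of $H_A,A_1,A_2$ given $A$, and let $N_0,N_1,N_2$ be the counts of these sets. Under the *hedged prior* the vectors $q$ are independent across nodes, with densities proportional to
$$q_0^{2t}(q_1q_2)^{-t-1}\,\mathbb I(q_0\ge\tau,\ q_1\ge\varepsilon,\ q_2\ge\varepsilon).$$
The laws within leaves get independent priors, specified later. The likelihood factorizes, so independence persists in the posterior.

As $\varepsilon\to0$, the posterior of $q$ converges weakly to
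$$\text{Dirichlet}(a_0,a_1,a_2)\text{ conditioned on }q_0\ge\tau,\qquad a_0=N_0+2t+1,\quad a_j=(N_j-t)_+, \tag{2}$$
where a zero parameter means a zero coordinate. Indeed, the posterior of $(q_1,q_2)$ is the product of the laws proportional to $q_j^{N_j-t-1}dq_j$ on $[\varepsilon,1]$, reweighted by the bounded function $q_0^{N_0+2t}\mathbb I(q_0\ge\tau)$. These laws tend to $\text{Beta}(a_j,1)$, or to $\delta_0$ if $a_j=0$. Their limiting product charges $\{q_0>\tau\}$ but not $\{q_0=\tau\}$.

For each $n$ there are finitely many vectors of bin counts. We can therefore choose $\varepsilon=\varepsilon_n$ so that, for every sample, the posterior and its limit can be coupled to within $W_p$ distance $1/n$ with probability at least $1-1/n$. This does not affect the constants defined below, so we analyze the limit (2).

## 3 Notions of Minimax Posterior Contraction

A *procedure* is any sequence $\Pi=(\Pi_n)$ of Markov kernels from samples to distributions on $\Omega$. Posteriors and point estimators are both procedures.

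**Definition 1** (Jacobs et al.). *A sequence $\epsilon_n$ is a minimax-conscious PCR for $\Pi$ if there are $z_n\to0$ and summable $\delta_n=O(\epsilon_n)$ such that, for all large $n$ and all $P_0$,*
$$P_0\big(\Pi_n(W_p(P,P_0)\ge\epsilon_n)\le z_n\big)\ge1-\delta_n .$$

Put $\psi_n=(\log n/n)^{1/2p}$ if $d<2p$, and $\psi_n=n^{-1/d}$ if $d>2p$. The *contraction constant* $c(\Pi)\in[0,\infty]$ is the infimum of those $c$ for which $c\psi_n$ is a minimax-conscious PCR.

By Markov's inequality, an event of $\mathbb P$-probability $O(n^{-3})$ has posterior probability at most $1/n$, except on samples of probability $O(n^{-2})$. Such events can be ignored when bounding $c(\Pi)$.

**Lemma 1.** *Every procedure satisfies*
$$c(\Pi)\ge2^{1/2p}\frac{\sqrt d}2\ \text{ if }d<2p,\qquad c(\Pi)\ge\Big(\frac d{d+1}\Big)^2\big((d+1)\omega_d\big)^{-1/d}\ \text{ if }d>2p.$$

The proof is in the Appendix. In particular, for $d<2p$ the exponent $\gamma$ of Jacobs et al. cannot be taken below $1/2$ by any procedure.

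## 4 Posterior Contraction Results

**Theorem 1.** *Let $d\in\mathbb N$ and $p\ge1$. Let $c^*$ be the infimum of $c(\Pi)$, taken either over all procedures or over Bayesian histograms.*

*(a) If $d<2p$, then*
$$2^{1/2p}\le\frac{c^*}{\sqrt d/2}\le\exp\Big(C\frac{\sqrt{d\log(2d)}}p\Big).$$

*(b) If $d>2p$, then*
$$\exp\Big(-C\frac{\log d}d\Big)\le\frac{c^*}{\omega_d^{-1/d}}\le\exp\Big(C\sqrt{\frac{\log d}{d-2p}}\Big).$$

For comparison, let $d>2p$ and $P_0=\delta_0$. Every histogram is at distance at least $\mathbb E\|U\|_2/b$ from $P_0$, where $U$ is uniform on $\Omega$. Taking $n=2^{jd}$ shows that standard histograms have $c(\Pi)\ge\mathbb E\|U\|_2$, which is asymptotic to $\sqrt{d/3}$.

The upper bounds rest on three auxiliary lemmas. The first builds the trees, the second is a transport inequality, and the third controls the posterior.

**Lemma 2.** *There is $\mu=\mu(d)$ with $1\le\mu\le C\log(2d)$ such that the following hold.*

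*(a) If $d\ge3$ and $m$ is large, $\Omega$ is covered by $m$ balls of radius less than $(2^\mu/(\omega_dm))^{1/d}$.*

*(b) Suppose $\Omega$ is covered by $m$ balls of radius less than $R$, and let $g>\mu$ and $J\ge1$ be integers. For all large $b$, $\Omega$ is partitioned by the roots of $m$ hub trees of depth $K=Jg$ with radii*
$$r_k=R\,2^{-\lfloor k/g\rfloor(g-\mu)/d}.$$

For probability measures $P,P_0$ on the root of a hub tree, put $e_B=P(B)-P_0(B)$ and
$$T=\sum_{k<K}r_k^p\sum_{A\text{ of depth }k}\Big[|e_{A_1}|+|e_{A_2}|+2^p\big((e_{A_1})_++(e_{A_2})_+-P_0(H_A)\big)_+\Big].$$

**Lemma 3.** *With $L$ ranging over the leaves,*
$$W_p^p(P,P_0)\le h^p+T+\sum_L\min\{P(L),P_0(L)\}\,W_p^p(P^L,P_0^L).$$

**Lemma 4.** *Draw $N\ge1$ observations from any $P_0$ on the root of a hub tree, and draw $P$ from the posterior (2). Let $\Sigma=\sum_{k<K}2^{k/2}r_k^p$. There is a random variable $\zeta\ge0$, a function of the sample and the draw, such that*
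$$NT\le C\Sigma\Big(Nu+\frac{\lambda+2^p\zeta}u\Big),\qquad \mathbb P(\zeta>x)\le6\cdot2^Ke^{-\lambda-x}\quad(x\ge0).$$

The factor $2^p$ multiplies only $\zeta$, which is usually zero. The next proof also uses the standard tools in Lemmas 5–7 of Section 6.1.

*Proof of Theorem 1.* The lower bounds follow from Lemma 1. In both constructions we take $b\ge n$, and large enough for Lemma 2.

**Part (a).** Use one tree, with
$$R=2^{1/p}\sqrt d/2,\qquad g=\lceil\sqrt{d\mu}+\mu\rceil,\qquad J=\lceil2\sqrt{d/\mu}\rceil .$$
Then $J(g-\mu)\ge2d$, so $r_K\le R/4$. Since $p/d>1/2$,
$$\Sigma\le KR^p2^{(g+J\mu)/2}\le R^p\exp(C\sqrt{d\mu}). \tag{3}$$
Take $\lambda=3\log n$ and $u=\sqrt{\lambda/n}$. This is admissible for large $n$ because $K$ is fixed. Give each $P^L$ a Dirichlet prior of total concentration $1$ on the bins of $L$.

By Lemma 4, $T\le C\Sigma\psi_n^p$ outside an event of $\mathbb P$-probability $O(n^{-3})$. By Chernoff's bound, with probability $1-O(n^{-2})$ all leaves satisfy $P_0(L)\le2P_n(L)+16\log n/n$. The leaf sum in Lemma 3 is then at most
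$$2^{p+1}\sum_LP_n(L)W_p^p(P_n^L,P_0^L)+2^{p+1}\sum_LP_n(L)W_p^p(P^L,P_n^L)+O(\log n/n).$$
Leaves have diameter at most $R/2$. By Lemma 6(b), the first term is at most $(2R^p+o(1))\psi_n^p$ with probability at least $1-n^{-2}$.

For the second term, compare $P^L$ with its posterior mean using Lemma 6(a). That mean is within total variation $1/(N_L+1)$ of the binned version of $P_n^L$. So $W_p^p(P^L,P_n^L)$ has posterior expectation $O(N_L^{-1/2}+h^p)$, and the second term has posterior expectation $O(n^{-1/2})$ for every sample. It exceeds $R^p\psi_n^p$ with posterior probability $O(1/\sqrt{\log n})$.

Hence $c(\Pi)^p\le C(\Sigma+R^p)$, and (3) gives the claim.

**Part (b).** Put $\Delta=d-2p$ and
$$g=\lceil d\sqrt{\mu/\Delta}+\mu\rceil,\qquad J=\lceil5d/\sqrt{\mu\Delta}\rceil,\qquad K=Jg\ge5d^2/\Delta,$$
$$\lambda=K+p+3,\qquad\Lambda=(24dK)^22^g\lambda,\qquad m=\lfloor n/(2^K\Lambda)\rfloor,\qquad u=\sqrt{m\lambda/n}.$$
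Then $2^{K/2}u\le2^{-g/2}/(24dK)$, so $u$ is admissible. Apply Lemma 2 with $R=(2^\mu/(\omega_dm))^{1/d}$. The leaf radius $r=r_K$ satisfies
$$\omega_dr^d=2^{(J+1)\mu}/(2^Km)=(1+o(1))\,2^{(J+1)\mu}\Lambda/n. \tag{4}$$
We have $r_k\le r\,2^{(K-g\lfloor k/g\rfloor)/d}$ and $p/d=1/2-\Delta/(2d)$. Thus $\Sigma\le Kr^p2^{(K+g)/2}$ and $R^p\le r^p2^{K/2-5p}$, which give
$$\Sigma u\le\frac{r^p}d,\qquad(32R)^p\sqrt{\frac mn}\le\frac{r^p}{dK}. \tag{5}$$

Give the weights of the roots $B_1,\dots,B_m$ the $\text{Dirichlet}(1/m,\dots,1/m)$ prior, and use independent hedged priors inside the roots. Let each leaf spread the fraction $1-\varepsilon$ of its mass uniformly on its hub, and the rest uniformly on the whole leaf. In the limit $\varepsilon\to0$ we have $W_p(P^L,P_0^L)\le r$.

*Transport within roots.* Let $w_i=\min\{P(B_i),P_0(B_i),P_n(B_i)\}$, and couple $w_iP^{B_i}$ optimally with $w_iP_0^{B_i}$. Given the root counts, the variables $\zeta_i$ of Lemma 4 for the occupied roots are independent, and
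$$\mathbb Ee^{\zeta_i/2}\le1+6\cdot2^Ke^{-\lambda}\le1+2^{-p}.$$
So $\sum_i\zeta_i\le2^{1-p}m+6\log n$ outside an event of $\mathbb P$-probability $n^{-3}$. By Lemmas 3 and 4 and (5), for large $n$ the total cost is at most
$$h^p+r^p+C\Sigma\Big(u+\frac{m\lambda+2m+6\cdot2^p\log n}{nu}\Big)\le(1+C/d)\,r^p.$$

*Transport between roots.* Choose $I$ with $2^{Id}\le m<2^{(I+1)d}$. For $0\le j\le I$, form a partition $\mathcal S_j$ by merging roots whose hub midpoints lie in the same dyadic cube of side $2^{-j}$. Since $\sqrt d\,2^{-I}\le2\sqrt{2\pi e}\,R$, its sets have diameter at most $\sqrt d\,2^{-j}+2R\le11R\,2^{I-j}$.

Apply Lemma 7 to each $\mathcal S_j$ and to the partition into roots. Outside an event of $\mathbb P$-probability $O(n^{-3})$, all these bounds hold, and the uncoupled parts of $P$ and $P_0$ have mass at most $C\sqrt{m/n}$. On a union $S$ of roots these parts differ by $P(S)-P_0(S)$. By Lemma 5 they can be coupled at cost at most
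$$C(22R)^p\sqrt{\frac mn}\sum_{i\ge0}2^{-i\Delta/2}+O\Big(\sqrt{\frac{\log n}n}\Big).$$
The series is at most $C(1+1/\Delta)\le CK$, and $\sqrt{\log n/n}=o(r^p)$. By (5), this cost is at most $Cr^p/d$ for large $n$.

Combining the two costs with (4) gives
$$c(\Pi)\le(1+C/d)\big(2^{(J+1)\mu}\Lambda/\omega_d\big)^{1/d}.$$
Finally, since $\Delta<d$,
$$(J+1)\mu+\log\Lambda\le C(J\mu+g+\log d)\le Cd\sqrt{(\log d)/\Delta}.\qquad\square$$

## 5 Using Prior Information

For $d<2p$, Jacobs et al. require $\bar\alpha=O(\sqrt n)$ so that an inaccurate prior does no harm. When $p>1$, a heavier prior placed at the center of the cube has a strictly better worst case.

Put $\rho=2^{-p}$, $\phi(a)=\sqrt{a(1-a)}$ and $s_n=\sqrt{2\log n/n}$.

**Theorem 2.** *Let $d<2p$.*

*(a) Every standard histogram has $c(\Pi)=2^{-1/2p}\sqrt d$.*

*(b) The minimum of $c(\Pi)$ over all Dirichlet histograms is $(2-2^{1-p})^{1/2p}\sqrt{d/2}$. It is attained by taking $b_n=n$, giving each bin concentration $n^{-d}$, and adding $\phi'(\rho)\sqrt{2n\log n}$ to the bin containing the center of $\Omega$.*

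Together with Lemma 1, this shows that standard histograms are exactly optimal when $d=p=1$. By Theorem 1, once $p$ exceeds an absolute constant, no Dirichlet histogram is optimal for any $d<2p$.

*Proof.* Let $D=\sqrt d$. The claimed values of $c(\Pi)^p$ are $\sqrt2D^p\phi(1/2)$ and $\sqrt2D^p\phi(\rho)$.

The posterior mean is $\bar P=(1-\eta)P_n^\flat+\eta G$, where $P_n^\flat$ is the empirical histogram, $G$ is the prior mean, and $\eta=\bar\alpha/(n+\bar\alpha)$. By Lemma 6(a), $W_p(P,\bar P)/\psi_n\to0$ in posterior probability, uniformly over samples. So $c(\Pi)$ equals the constant of the estimator $\bar P$.

*Lower bounds.* Assume $c(\Pi)<\infty$, and let $x_0,x_1$ be opposite corners. Every $z$ satisfies $\|z-x_0\|_2^p+\|z-x_1\|_2^p\ge2\rho D^p$. Taking $P_0=\delta_{x_0}$ and $P_0=\delta_{x_1}$ therefore shows that $\eta\to0$, and also that $b_n\to\infty$. For each $n$, label the corners so that $\int\|z-x_0\|_2^p\,dG\ge\rho D^p$.

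Let $P_0=(1-a)\delta_{x_0}+a\delta_{x_1}$ and $\hat a=P_n(\{x_1\})$. For fixed $0<\beta<1$ define
$$f(z)=\min\{\|z-x_0\|_2^p,\ \beta D^p+\|z-x_1\|_2^p\}.$$
Then $\|z-x_i\|_2^p\ge f(z)-i\beta D^p$ for $i=0,1$. Also $f(z)\ge\beta\|z-x_0\|_2^p$ on $\Omega$, and $f\ge\beta D^p$ on the bin of $x_1$ for large $n$. Hence
$$W_p^p(\bar P,P_0)\ge\beta D^p\big[(1-\eta)\hat a+\eta\rho-a\big].$$
For (b) take $a=\rho$, so that the bracket is $(1-\eta)(\hat a-a)$. For (a) take $a=1/2$, so that it is $\hat a-a+O(n^{-1/2})$.

Fix $0<\theta<1$. By (6) below, $\hat a-a\ge\theta s_n\phi(a)$ has probability $n^{-\theta^2+o(1)}$, which is not summable. Letting $\beta,\theta\uparrow1$ gives $c(\Pi)^p\ge\sqrt2D^p\phi(a)$.

*Upper bounds.* In both cases $h=o(\psi_n)$. Fix $\theta>1$ and a partition of $\Omega$ into $M$ cubes $L$ of diameter $\ell$. Let
$$\tilde P=(1-\eta)\sum_LP_n(L)P_0^L+\eta G.$$
By Lemma 6(b), $W_p(\bar P,\tilde P)\le(\ell+o(1))\psi_n$ with probability at least $1-n^{-2}$.

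To couple $\tilde P$ with $P_0$, leave $\min\{(1-\eta)P_n(L),P_0(L)\}P_0^L$ in place and match the rest arbitrarily. With $S$ ranging over unions of the cubes, this gives
$$W_p^p(\tilde P,P_0)\le\eta\int\max_{x\in\Omega}\|z-x\|_2^p\,dG(z)+D^p\max_S\big[(1-\eta)P_n(S)-P_0(S)\big].$$
By Bernstein's inequality, outside probability $2^Mn^{-\theta^2}$ the last maximum is at most
$$\max_{0\le a\le1}[\theta s_n\phi(a)-\eta a]+O(\log n/n).$$

In case (a), $\eta=o(s_n)$, so the total is at most $D^ps_n(\theta/2+o(1))$.

In case (b), $\eta=s_n\phi'(\rho)+o(s_n)$ and the integral term is $\eta\rho D^p+o(s_n)$. Concavity gives $\phi(a)-a\phi'(\rho)\le\phi(\rho)-\rho\phi'(\rho)$. The total is therefore at most $D^ps_n(\phi(\rho)+\theta-1+o(1))$.

Let $\theta\downarrow1$ and $\ell\downarrow0$. $\square$

## 6 Proofs of Auxiliary Lemmas

### 6.1 Technical Tools

We use the classical binomial moderate deviation estimate. If $a_n\to a\in(0,1)$ and $\theta>0$ is fixed, then
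$$\Pr\big(\text{Bin}(n,a_n)/n\ge a_n+\theta s_n\phi(a)\big)=n^{-\theta^2+o(1)}. \tag{6}$$

The next tool is the multiresolution bound; compare Weed & Bach (2019, Proposition 1).

**Lemma 5.** *Let $\mathcal S_0=\{\Omega\},\mathcal S_1,\dots,\mathcal S_I$ be nested finite partitions, with the sets of $\mathcal S_j$ of diameter at most $D_j$. If $Q,Q'$ both have mass $w$, then*
$$W_p^p(Q,Q')\le wD_I^p+\sum_{j=1}^ID_{j-1}^p\sum_{S\in\mathcal S_j}|Q(S)-Q'(S)|.$$

*Proof.* Match as much mass as possible inside the sets of $\mathcal S_I$, then those of $\mathcal S_{I-1}$, and so on. After level $j$, the unmatched mass of each measure is $\frac12\sum_{S\in\mathcal S_j}|Q(S)-Q'(S)|$. $\square$

**Lemma 6.** *Let $d<2p$.*

*(a) Let $Q$ be an empirical measure of $N$ i.i.d. points, or a histogram with Dirichlet weights of total concentration at least $N$. If $\bar Q=\mathbb EQ$, then $\mathbb EW_p^p(Q,\bar Q)=O(N^{-1/2})$, with a constant depending only on $d,p$.*

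*(b) For a partition of $\Omega$ into $M$ sets $L$ of diameter at most $\ell$, with probability at least $1-n^{-2}$,*
$$\sum_LP_n(L)W_p^p(P_n^L,P_0^L)\le O(\sqrt{M/n})+\ell^p\sqrt{\log n/n}.$$

*Proof.* In (a), $\operatorname{Var}Q(S)\le\bar Q(S)/N$ for all Borel $S$. Apply Lemma 5 to dyadic cubes, use Cauchy–Schwarz, and let $I\to\infty$. The resulting series $\sum_j2^{j(d/2-p)}$ converges.

For (b), condition on which set contains each observation. By (a) and Cauchy–Schwarz the sum has mean $O(\sqrt{M/n})$. Moving one observation within its set changes the sum by at most $\ell^p/n$. McDiarmid's inequality finishes the proof. $\square$

**Lemma 7.** *Suppose the weights of a partition $\mathcal S$ into at most $M$ sets have a Dirichlet prior of total concentration $1$, updated by their counts. For large $n$, outside an event of $\mathbb P$-probability $n^{-4}$,*
$$\sum_{S\in\mathcal S}\big(|P(S)-P_n(S)|+|P_n(S)-P_0(S)|\big)\le C\sqrt{(M+\log n)/n}.$$

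*Proof.* The law $\text{Beta}(\alpha,\beta)$ is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ (Marchal & Arbel, 2017). Apply this and Hoeffding's inequality to each of the at most $2^M$ unions $S$ of cells, and take a union bound. The posterior mean of $P(S)$ is within $1/n$ of $P_n(S)$. $\square$

### 6.2 Proof of Lemma 2

For $d\ge3$, $\mathbb R^d$ has a covering by unit balls of density at most $d\log d+d\log\log d+5d$ (Rogers, 1957). For $x>1$, a ball of radius $x$ is covered by at most $Cd^{5/2}x^d$ unit balls (Rogers, 1963; for $d<9$ use the volume bound $(3x)^d$). Take $2^\mu$ to be a sufficiently large absolute multiple of $d^{5/2}$. Rescaling the first covering gives (a).

For (b), make the $m$ covering sets disjoint. A set lying in a ball of radius $x$ splits into $2^g$ sets, possibly empty, lying in balls of radius $x2^{-(g-\mu)/d}$. Arrange this split as $g$ binary levels, and do this $J$ times. We obtain $m$ binary trees of sets $A^\circ$, in which each set of depth $k$ lies in a closed ball $B(c_A,r_k')$ with $r_k'<r_k$.

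Replace $c_A$ by its projection onto the closed convex hull of $A^\circ$. This does not increase its distance to any point of $A^\circ$. Give an empty set the center of its parent, or any point of $\Omega$ if it is a root. All centers now lie in $\Omega$, and those of the descendants of $A$ lie in $B(c_A,r_k')$.

As $b\to\infty$, choose distinct bins $H_A$ converging to the finitely many points $c_A$. Let $A$ consist of its own hub, the hubs of its descendants, and all non-hub bins with midpoint in $A^\circ$. Since $r_k'<r_k$, these are hub trees with the stated radii for large $b$. $\square$

### 6.3 Proof of Lemma 3

We build a coupling from the leaves upward. After a node $B$ is processed, it will contain unmatched $P$-mass $(e_B)_+$ and unmatched $P_0$-mass $(-e_B)_+$. At a leaf, use an optimal coupling of $P^L$ and $P_0^L$, multiplied by $\min\{P(L),P_0(L)\}$.

At an internal node $A$ of depth $k$, first match as much as possible of the children's unmatched $P$-mass with the $P_0$-mass in $H_A$. Then match the remaining mass in $A$ arbitrarily until one measure is exhausted. The pairs created at $A$ are of three kinds.

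- Pairs inside the hub have length at most $h$.
- Pairs joining the hub to a child have length at most $r_k$ and mass at most $|e_{A_1}|+|e_{A_2}|$.
- Pairs with both ends in the children have length at most $2r_k$ and mass at most $((e_{A_1})_++(e_{A_2})_+-P_0(H_A))_+$.

Summing over the nodes proves the lemma. $\square$

### 6.4 Proof of Lemma 4

Write $x_B=NP(B)$ and $y_B=NP_0(B)$. At an internal node $A$, the subscripts $0,1,2$ refer to $H_A,A_1,A_2$, and we use the notation of (1) and (2). Put $a=a_1+a_2$, so that
$$a\le N_A\le a+N_0+2t\le a+a_0. \tag{7}$$
Let $\kappa=\min\{1,(1-\tau)N_A/a\}$, with $\kappa=1$ if $a=0$.

**Step 1: moments.** For $X\ge0$, write $X\preceq\Gamma(\alpha)$ if its posterior moments satisfy $\mathbb EX^\ell\le(\alpha)_\ell=\alpha(\alpha+1)\cdots(\alpha+\ell-1)$ for all integers $\ell\ge1$. We claim that
$$x_j/\kappa\preceq\Gamma(a_j)\quad(j=1,2),\qquad x_0-\tau x_A\preceq\Gamma(a_0). \tag{8}$$
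Argue from the root downward, assuming $x_A\preceq\Gamma(N_A)$. This holds at the root, where $x_A=N$. It passes to the children through (8), since $\kappa\le1$ and $a_j\le N_j$.

If $a=0$, then $q_0=1$ and (8) follows from (7). Otherwise $q_j=(1-q_0)\sigma_j$, where $x_A,q_0,\sigma_j$ are independent and $\mathbb E\sigma_j^\ell=(a_j)_\ell/(a)_\ell$. Conditioning on $q_0\ge\tau$ stochastically decreases $1-q_0$, so
$$\mathbb Ex_j^\ell\le(N_A)_\ell\frac{(a_j)_\ell}{(a)_\ell}\min\Big\{\frac{(a)_\ell}{(a+a_0)_\ell},(1-\tau)^\ell\Big\}\le\kappa^\ell(a_j)_\ell .$$
Here we used (7) and $(N_A)_\ell/(a)_\ell\le(N_A/a)^\ell$.

The density of $(q_0-\tau)/(1-\tau)$ at $z$, divided by the $\text{Beta}(a_0,a)$ density, is proportional to $(1-\tau+\tau/z)^{a_0-1}$. This ratio decreases in $z$. Hence $\mathbb E(q_0-\tau)^\ell\le(a_0)_\ell/(a+a_0)_\ell$, and (7) gives the rest of (8).

**Step 2: tails.** If $X\preceq\Gamma(\alpha)$, then $\mathbb Ee^{vX}\le(1-v)^{-\alpha}\le e^{(v+v^2)\alpha}$. A binomial variable of mean $\alpha$ obeys the same final bound. So, for fixed $\xi\ge0$, each of the following six inequalities fails with probability at most $e^{-\xi}$:
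$$\begin{aligned}
y_j&\ge(1-v)N_j-\xi/v&&(j=0,1,2),\\
x_j&\le\kappa(1+v)a_j+\xi/v&&(j=1,2),\\
x_0&\le\tau x_A+(1+v)a_0+\xi/v.
\end{aligned}\tag{9}$$
Now let $\xi$ be the least nonnegative number for which (9) holds at every internal node, and put $\zeta=(\xi-\lambda)_+$. A union bound gives the stated tail of $\zeta$.

**Step 3: surplus in the children.** Let $S=(x_1-y_1)_++(x_2-y_2)_+$. If $a_j=0$, then $x_j=0$. Otherwise $N_j=a_j+t$, and (9), with $\lambda/v=t/8$ and $v\le1/4$, gives
$$x_j-y_j\le(\kappa-1+2v)a_j-t/2+2\zeta/v. \tag{10}$$
In particular $S\le2vN_A+4\zeta/v$. We also claim that
$$S\le y_0+5\zeta/v. \tag{11}$$
If $a=0$, then $S=0$. If $4vN_A\le t$, then (10) gives $S\le4\zeta/v$. In the remaining case, (7) and $\tau=12v$ give
$$(\kappa-1+2v)a\le N_A-a-10vN_A\le N_0+2t-10vN_A\le N_0-2vN_A.$$
In the same case, (9) gives
$$y_0\ge N_0-vN_A-t/8-\zeta/v\ge N_0-2vN_A-\zeta/v.$$
Since $y_0\ge0$, it follows that $(\kappa-1+2v)_+a\le y_0+\zeta/v$. With (10), this proves (11).

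**Step 4: summation.** By (9),
$$(x_0-y_0)_+\le12vx_A+2vN_A+C(\lambda+\zeta)/v.$$
There are $2^k$ nodes of depth $k$, and at these nodes $v=2^{k/2}u$. Therefore
$$\sum_{A\text{ of depth }k}\big[S+(x_0-y_0)_+\big]\le C2^{k/2}\Big(Nu+\frac{\lambda+\zeta}u\Big). \tag{12}$$
The nodes of depth $k+1$ and the hubs of depth at most $k$ partition the root, and $x_B-y_B$ sums to zero over this partition. So $\sum|x_B-y_B|$ over the nodes of depth $k+1$ is at most twice the sum of the positive parts over the partition. Summing the geometric series in (12) bounds it by the right side of (12), with a larger $C$.

By (11), the sum of $(S-y_0)_+$ over depth $k$ is at most $5\cdot2^{k/2}\zeta/u$. Substituting both bounds in the definition of $T$ proves the lemma. $\square$

## 7 Conclusions

For $d\ne2p$ we found the optimal order of a minimax-conscious PCR. We found the optimal constant asymptotically, as $p\to\infty$ with $d<2p$ and as $(d-2p)/\log d\to\infty$. In these limits, posteriors computed by Bayes' formula do as well as arbitrary procedures. For $d<2p$ and large $p$, using a Dirichlet histogram costs a factor close to $\sqrt2$, and restricting its weight to $O(\sqrt n)$ costs another.

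We have not determined the optimal constant over all priors for fixed $(d,p)\ne(1,1)$, or its asymptotics when $0<d-2p=O(\log d)$. The case $d=2p$ is not treated. Our priors depend on $n,d,p$ and use fine grids, and we make no claim about their computational cost.

## 8 Appendix

### 8.1 Proof of Lemma 1

Suppose $c\psi_n$ is a minimax-conscious PCR.

**The case $d<2p$.** Fix $0<\theta<1$. Let $P_\pm$ put mass $(1\pm\theta s_n)/2$ at one corner $x_1$ and the rest at the opposite corner. Then
$$W_p(P_+,P_-)=\sqrt d\,\theta^{1/p}2^{1/2p}\psi_n.$$
If $c<2^{1/2p}\sqrt d/2$, we can choose $\theta$ so that this exceeds $2c\psi_n$. The events $E_\pm=\{\Pi_n(W_p(P,P_\pm)<c\psi_n)>1/2\}$ are then disjoint. For large $n$, the Neyman–Pearson lemma and (6) give
$$2\delta_n\ge P_+(E_+^c)+P_-(E_+)\ge P_-\big(P_n(\{x_1\})\ge1/2\big)=n^{-\theta^2+o(1)}.$$
This contradicts summability.

**The case $d>2p$.** Let $M=(d+1)n$ and $r_*=(M\omega_d)^{-1/d}$. Draw $Z_1,\dots,Z_M$ independently and uniformly from $\Omega$, and let $P_0=M^{-1}\sum_i\delta_{Z_i}$. Generate the sample by drawing $n$ indices, and let $\mathcal U$ consist of the first $dn$ indices not drawn. Given the indices, the sample and the draw $P$, the points $Z_i$ with $i\in\mathcal U$ remain uniform.

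Every coupling $\gamma$ of $P_0$ and $P$ satisfies
$$\gamma(\|x-y\|_2>r)\ge\sum_{i\in\mathcal U}\big[1/M-P(B(Z_i,r))\big],$$
and $\mathbb EP(B(Z_i,r))\le\omega_dr^d$ for $i\in\mathcal U$. Integrating over $0<r<r_*$ and using $W_p\ge W_1$, we get
$$\mathbb E\min\{W_p(P,P_0),r_*\}\ge\frac d{d+1}\int_0^{r_*}\big(1-(r/r_*)^d\big)\,dr=\Big(\frac d{d+1}\Big)^2r_*.$$
By Definition 1, the left side is at most $cn^{-1/d}+(z_n+\delta_n)r_*$. Multiply by $n^{1/d}$ and let $n\to\infty$. $\square$
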